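# A short proof of the slope heuristics for histogram regression on a random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arlot and Massart proved that twice the expected empirical excess loss is an asymptotically optimal penalty for choosing a histogram in heteroscedastic regression on a random design. We give a short, self-contained proof of their oracle inequality. Poissonization makes the cells independent, and the rest is a moment computation followed by Markov's inequality. We assume bounded responses, a noise level bounded from below, polynomially many partitions and a polynomial lower bound on the bias. Three further assumptions of the original theorem are not needed: regularity of the partitions, an upper bound on the bias, and a model of dimension about $\sqrt n$. When these three replace the lower bound on the bias, the same estimate gives their minimal penalty theorem, provided that a model of dimension at least of order $n/\ln n$ can be selected. This last proviso is necessary.

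*AMS subject classifications:* Primary 62G05; secondary 62J05.

*Keywords and phrases:* model selection, slope heuristics, heteroscedastic data, histogram, Poissonization.

## 1. Introduction

A penalized least-squares procedure is called efficient when its loss is asymptotically that of the best estimator in the collection. Classical efficiency results are due to Shibata [Shi81] and Li [Li87]. In the Gaussian setting, Birgé and Massart [BM07] found that there is a minimal penalty, below which the procedure overfits, and that doubling it gives an efficient procedure. This is the *slope heuristics*.

Arlot and Massart [AM08, AM09] established it for histograms with a random design and heteroscedastic noise. Their proof uses a concentration inequality of Boucheron and Massart for the empirical excess loss (see [BoM11]). It also imports from [Arl07] a concentration inequality for the true excess loss and a comparison of the two expectations. These estimates are sharp only for intermediate dimensions, so two further arguments place the selected model and the oracle in that range.

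Saumard [Sau12, Sau13] and Navarro and Saumard [NS17] later treated piecewise polynomials and strongly localized bases. They use concentration of suprema of empirical processes and sup-norm consistency, for dimensions at most of order $n/(\ln n)^2$. The survey [Arl19] contains a self-contained proof for a fixed design with homoscedastic Gaussian noise.

In this paper, we derive the results of [AM08] from one estimate (Prop. 4), which holds in every dimension. Its proof rests on three observations.

1. If the sample size is replaced by a Poisson variable, both excess losses become sums of independent contributions, one for each cell. Returning to a sample of size $n$ multiplies probabilities by at most $e\sqrt n$, which is harmless.
2. The contribution of a cell has bounded moments, however small the cell is. Its mean is close to the variance of the response in the cell, unless the expected number of observations there is small.
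3. A partition with many such small cells is very likely to have an empty one, and then it cannot be selected.

The first two observations replace the concentration inequalities. The third replaces both the regularity assumption on the partitions and the localization of the dimensions.

The individual tools are not new. The cell-by-cell formulas and the conditioning on cell counts come from Arlot [Arl07, Arl08, Arl09]. The comparison with a Poisson sample is standard for occupancy problems [MU05, Chap. 5]. Our moment bound is a crude form of Rosenthal's inequality [Ros70], and computing inverse moments from a generating function goes back at least to [CS72]. Absorbing deviations into a risk much larger than $1/n$ is the strategy of [Shi81, Li87]. We have not seen the first and third observations used for this problem. We prove each tool in the form we need.

Sect. 2 fixes the notation, Sect. 3 states the results, and Appendix A contains the proofs. Numbered statements of Arlot and Massart are those of [AM08].

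## 2. Framework

### 2.1. Regression

Let $n\ge2$, and let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)\in\mathcal X\times\mathbb R$ with law $P$. Put $s(X)=\mathbb E[Y\mid X]$ and $\sigma(X)^2=\operatorname{var}(Y\mid X)$. Write $P_n$ for the empirical measure and $\gamma(t)(x,y)=(t(x)-y)^2$ for the contrast. The excess loss of a predictor $t$ is
$$\ell(s,t)=P\gamma(t)-P\gamma(s)=\mathbb E\big[(t(X)-s(X))^2\big].$$

### 2.2. Ideal model selection

Let $(S_m)_{m\in\mathcal M_n}$ be a family of linear spaces of predictors. Let $s_m$ and $\widehat s_m$ minimize $P\gamma$ and $P_n\gamma$ over $S_m$, and set
$$b_m=\ell(s,s_m),\qquad \overline\delta(m)=(P_n-P)\big(\gamma(s_m)-\gamma(s)\big),$$
$$p_1(m)=P\big(\gamma(\widehat s_m)-\gamma(s_m)\big),\qquad p_2(m)=P_n\big(\gamma(s_m)-\gamma(\widehat s_m)\big).$$
Given a possibly random penalty $\operatorname{pen}:\mathcal M_n\to\mathbb R^+$, define
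$$\operatorname{crit}(m)=P_n\gamma(\widehat s_m)+\operatorname{pen}(m)-P_n\gamma(s).$$
The last term is the same for all models, so it does not affect the minimizers. The definitions give
$$\ell(s,\widehat s_m)=b_m+p_1(m),\qquad \operatorname{crit}(m)=b_m+\overline\delta(m)-p_2(m)+\operatorname{pen}(m).\tag{1}$$

### 2.3. Histograms

From now on, $S_m$ consists of the functions that are constant on each cell of a partition $(I_\lambda)_{\lambda\in\Lambda_m}$ of $\mathcal X$ into $D_m<\infty$ cells. For each cell, put
$$\mu_\lambda=n\,\mathbb P(X\in I_\lambda),\qquad \beta_\lambda=\mathbb E[Y\mid X\in I_\lambda],\qquad v_\lambda=\operatorname{var}(Y\mid X\in I_\lambda),$$
$$N_\lambda=\operatorname{Card}\{i: X_i\in I_\lambda\},\qquad W_\lambda=\sum_{i:\,X_i\in I_\lambda}(Y_i-\beta_\lambda).$$

Call $m$ *admissible* if $N_\lambda\ge1$ for all $\lambda\in\Lambda_m$. A partition with a null cell is almost surely inadmissible, so we assume that every $\mu_\lambda>0$. As in [AM08], only admissible models compete:
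$$\widehat m\in\operatorname*{arg\,min}_{m\text{ admissible}}\operatorname{crit}(m),\qquad \ell^\star=\min_{m\text{ admissible}}\ell(s,\widehat s_m).$$
If no model is admissible, we set $\widehat s_{\widehat m}=0$ and $\ell^\star=\ell(s,0)$. Taking $\ell^\star=+\infty$ instead would only weaken the oracle inequalities below.

On a nonempty cell, $\widehat s_m-s_m=W_\lambda/N_\lambda$. Hence
$$n\,p_k(m)=\sum_{\lambda\in\Lambda_m}T_{k,\lambda}\qquad(k=1,2),\tag{2}$$
where
$$(T_{1,\lambda},T_{2,\lambda})=\begin{cases}\big(\mu_\lambda W_\lambda^2/N_\lambda^2,\ W_\lambda^2/N_\lambda\big)&\text{if }N_\lambda\ge1,\\ (\mu_\lambda v_\lambda,\ 0)&\text{if }N_\lambda=0.\end{cases}$$
The value of $T_{1,\lambda}$ on an empty cell is convention (34) of [AM08]. It only serves to define $\mathbb E[p_1(m)]$.

We compare all these quantities with
$$V_m=\frac1n\sum_{\lambda\in\Lambda_m}v_\lambda\qquad\text{and}\qquad R_m=b_m+V_m.$$

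## 3. Theoretical results

Three assumptions are in force throughout. Their constants, like those of later assumptions, do not depend on $n$.

- **(P1)** $\operatorname{Card}(\mathcal M_n)\le c_{\mathcal M}n^{\alpha}$, with $\alpha\ge0$.
- **(Ab)** $|Y|\le A$ almost surely.
- **(An)** $\sigma(X)\ge\sigma_{\min}>0$ almost surely.

They imply $\sigma_{\min}^2\le v_\lambda\le A^2$, so that
$$\sigma_{\min}^2D_m\le nV_m\le A^2D_m.\tag{3}$$

### 3.1. Optimal penalties

**Theorem 1.** *Assume* (P1), (Ab), (An) *and*

- **(Ap$_\ell$)** $b_m\ge C_{\mathrm b}^-D_m^{-\beta_1}$ *for all $m\in\mathcal M_n$, with $C_{\mathrm b}^-,\beta_1>0$.*

*Let $\operatorname{pen}(m)=2\,\mathbb E[p_2(m)]$. There is a constant $K_1$, depending only on the constants in the assumptions, such that the following holds with*
$$\epsilon_n=\min\big\{K_1/\ln n,\ (\ln n)^{-1/5}\big\}.$$
*With probability at least $1-K_1n^{-2}$,*
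$$\ell(s,\widehat s_{\widehat m})\le(1+\epsilon_n)\,\ell^\star .$$
*Furthermore,*
$$\mathbb E\big[\ell(s,\widehat s_{\widehat m})\big]\le(1+\epsilon_n)\,\mathbb E[\ell^\star]+A^2K_1n^{-2}.$$

This contains Thm. 1 of [AM08], which has the remainder $(\ln n)^{-1/5}$ and also requires the following three assumptions.

- **(P2)** Some $m_0\in\mathcal M_n$ satisfies $\sqrt n\le D_{m_0}\le c_{\mathrm{rich}}\sqrt n$.
- **(Ap$_u$)** $b_m\le C_{\mathrm b}^+D_m^{-\beta_2}$ for all $m$, with $\beta_2>0$.
- **(Ar)** $D_m\min_{\lambda\in\Lambda_m}\mathbb P(X\in I_\lambda)\ge c_{\mathrm r}>0$ for all $m$.

Theorem 1 is a special case of Thm. 3 (App. A.2), which allows random penalties and other multiplicative constants.

### 3.2. Minimal penalties

**Theorem 2.** *Assume* (P1), (Ab), (An), (P2), (Ap$_u$), (Ar) *and*

- **(P3)** *With probability at least $1-L_0n^{-2}$, some admissible model has dimension at least $c_3n/\ln n$, where $c_3>0$.*

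*Let $\theta\in[0,1)$. Suppose that, with probability at least $1-L_0n^{-2}$, we have $0\le\operatorname{pen}(m)\le\theta\,\mathbb E[p_2(m)]$ for all $m$. There are constants $K_2,K_3>0$, depending only on $\theta$ and the constants in the assumptions, such that with probability at least $1-K_2n^{-2}$,*
$$D_{\widehat m}\ge K_3\,\frac n{\ln n}\qquad\text{and}\qquad \ell(s,\widehat s_{\widehat m})\ge(\ln n)\,\ell^\star .$$

This is Thm. 2 of [AM08] with (P3) added. The addition is unavoidable, because the first conclusion implies (P3), and the other assumptions do not: they allow $\mathcal M_n=\{m_0\}$. The proof in [AM08] does use a model of dimension of order $n/\ln n$, and [Sau13] assumes a large model explicitly.

Assumption (P3) is easy to check. Under (Ar), a union bound gives
$$\mathbb P(m\text{ is not admissible})\le D_me^{-c_{\mathrm r}n/D_m}\le n^{-2}\qquad\text{if }D_m\le \frac{c_{\mathrm r}n}{3\ln n}.\tag{4}$$
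So one model with dimension between $c_3n/\ln n$ and $c_{\mathrm r}n/(3\ln n)$ is enough.

### 3.3. Comments

Both theorems come from one fact. For all admissible models at once, $p_1$, $p_2$ and their expectations are close to $V_m$, and $\overline\delta$ is small. By (1), the penalty $C\,\mathbb E[p_2(m)]$ then gives a criterion close to $b_m+(C-1)V_m$, while the loss is close to $b_m+V_m$. The two agree when $C=2$, and the criterion rewards variance when $C<1$.

## 4. Conclusion

For histograms, the slope heuristics reduces to a computation in a single cell. Under (P1), (Ab), (An) and (Ap$_\ell$), the oracle inequality needs no regularity of the partitions, because the rule that discards partitions with an empty cell already provides enough of it. The argument relies on the cells being disjoint, and we make no claim about the more general bases of [NS17].

## Appendix A: Proofs

### A.1. Conventions and notations

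The letter $L$ stands for a positive constant that may change at each occurrence. It depends only on the constants in the statement being proved, never on $n$ or $m$. "For large $n$" means for $n\ge n_0$, where $n_0$ is such a constant. It suffices to prove Thms. 1–3 for large $n$, since enlarging $K_1$ or $K_2$ makes them trivial for $n<n_0$.

All errors are measured by
$$\Delta(m)=\max\Big\{|\overline\delta(m)|,\ \max_{k=1,2}|p_k(m)-V_m|,\ \max_{k=1,2}\big|\mathbb E[p_k(m)]-V_m\big|\Big\},$$
which is bounded in Prop. 4 (App. A.5).

### A.2. A general oracle inequality

**Theorem 3.** *Assume* (P1), (Ab), (An) *and* (Ap$_\ell$). *Let $c_1,c_2,C_1,C_2\ge0$ with $c_1+c_2>1$. Suppose that, with probability at least $1-L_0n^{-2}$, every $m\in\mathcal M_n$ satisfies*
$$\mathbb E[c_1p_1(m)+c_2p_2(m)]\le\operatorname{pen}(m)\le\mathbb E[C_1p_1(m)+C_2p_2(m)].\tag{5}$$
*Then both conclusions of Thm. 1 hold with $1+\epsilon_n$ replaced by*
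$$\frac{1+(C_1+C_2-2)_+}{\min\{c_1+c_2-1,\,1\}}+\epsilon_n ,$$
*and with $K_1$ also depending on $c_1,c_2,C_1,C_2,L_0$.*

Theorem 1 is the case $c_1=C_1=0$, $c_2=C_2=2$. Theorem 3 of [AM08] has the same leading constant, and assumes in addition (P2), (Ap$_u$), (Ar) and $c_2>1$. The dependence of $K_1$ on $C_1,C_2,L_0$ is not listed in that statement, but is present in its proof.

### A.3. Proof of Thm. 3

Let $\kappa=1/(1+\beta_1)$. If $D_m\ge n^\kappa$, then $V_m\ge\sigma_{\min}^2n^{\kappa-1}$ by (3). Otherwise $b_m\ge C_{\mathrm b}^-n^{-\kappa\beta_1}=C_{\mathrm b}^-n^{\kappa-1}$. In both cases $n^{\kappa-1}\le LR_m$.

By Prop. 4, there is therefore an event of probability at least $1-Ln^{-2}$ on which (5) holds and
$$\Delta(m)\le\eta R_m\quad\text{for all admissible }m,\qquad\text{with }\eta=L/\ln n .$$

Put $c=c_1+c_2$, $C=C_1+C_2$, $a=\min\{c-1,1\}$ and $B=\max\{C-1,1\}$. Then $aR_m\le b_m+(c-1)V_m$ and $b_m+(C-1)V_m\le BR_m$. On the event above, (1) and (5) give, for all admissible $m$,
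$$\big(a-(c+2)\eta\big)R_m\le\operatorname{crit}(m)\le\big(B+(C+2)\eta\big)R_m,$$
$$(1-\eta)R_m\le\ell(s,\widehat s_m)\le(1+\eta)R_m.$$

If no model is admissible, the desired inequality is trivial. Otherwise, let $m^\star$ attain $\ell^\star$. For large $n$ we have $(c+2)\eta\le a/2$, and $\operatorname{crit}(\widehat m)\le\operatorname{crit}(m^\star)$ yields
$$\ell(s,\widehat s_{\widehat m})\le\frac{1+\eta}{1-\eta}\cdot\frac{B+(C+2)\eta}{a-(c+2)\eta}\;\ell^\star\le\Big(\frac Ba+\frac L{\ln n}\Big)\ell^\star .$$
Since $L/\ln n\le(\ln n)^{-1/5}$ for large $n$, this is the first conclusion. The second follows because $\ell(s,\widehat s_{\widehat m})\le4A^2$ on the complementary event. ∎

**Remark.** Arlot and Massart note two complements to their theorem, and both follow as well. Assume also (P2), (Ap$_u$) and (Ar). For large $n$, (4) shows that $m_0$ is admissible with probability at least $1-n^{-2}$. By (3),
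$$R_{m_0}\le Ln^{-\rho},\qquad\text{where }\rho=\min\{\beta_2,1\}/2.\tag{6}$$

(i) The bounds on crit give $R_{\widehat m}\le LR_{m_0}$. Hence $D_{\widehat m}\le Ln^{1-\rho}$, by (3). Together with Thm. 2, this is the dimension jump.

(ii) Fix $\zeta\ge0$. Condition (5) is needed only when $D_m\ge(\ln n)^\zeta$, if $K_1$ may depend on $\zeta$. Indeed, a smaller admissible model has $b_m\ge C_{\mathrm b}^-(\ln n)^{-\zeta\beta_1}$ and $V_m\le A^2(\ln n)^\zeta/n$. Since $\operatorname{pen}\ge0$, its criterion and its loss are both at least $b_m/2$ for large $n$. By (6), it is then neither $\widehat m$ nor $m^\star$, and the last step of the proof involves only these two models.

### A.4. Proof of Thm. 2

Apply Prop. 4 with $\kappa=1/2$, and (4) to $m_0$. For large $n$, the following all hold with probability at least $1-Ln^{-2}$:

- the penalty satisfies its assumed bounds;
- $m_0$ is admissible, and so is some $m_1$ with $D_{m_1}\ge c_3n/\ln n$;
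- $\Delta(m)\le\eta(R_m+n^{-1/2})$ for all admissible $m$, with $\eta=L/\ln n\le1/2$.

*Dimension of $\widehat m$.* By (3), $V_{m_1}\ge c_3\sigma_{\min}^2/\ln n$. By (Ap$_u$), $b_{m_1}+n^{-1/2}\le\eta V_{m_1}$ for large $n$, so $\Delta(m_1)\le2\eta V_{m_1}$. Then (1) gives, for large $n$,
$$\operatorname{crit}(m_1)\le b_{m_1}-(1-\theta)V_{m_1}+3\Delta(m_1)\le-(1-\theta-7\eta)V_{m_1}\le-\frac{(1-\theta)c_3\sigma_{\min}^2}{2\ln n}.$$
On the other hand, $\operatorname{pen}\ge0$ gives
$$\operatorname{crit}(\widehat m)\ge b_{\widehat m}-V_{\widehat m}-2\Delta(\widehat m)\ge-2V_{\widehat m}-n^{-1/2}.$$
Comparing the two bounds, we get $V_{\widehat m}\ge(1-\theta)c_3\sigma_{\min}^2/(5\ln n)$ for large $n$. The bound on $D_{\widehat m}$ follows from (3).

*Loss of $\widehat m$.* For large $n$,
$$\ell(s,\widehat s_{\widehat m})\ge R_{\widehat m}-\Delta(\widehat m)\ge\frac{V_{\widehat m}-n^{-1/2}}2\ge\frac1{L\ln n}.$$
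Moreover $\ell^\star\le R_{m_0}+\Delta(m_0)\le Ln^{-\rho}$ by (6), which uses only (P2), (Ap$_u$) and (3). The ratio of the two losses thus exceeds $\ln n$ for large $n$. ∎

### A.5. The estimate used in the main proofs

**Proposition 4.** *Assume* (P1), (Ab), (An), *and let $\kappa\in(0,1)$. With probability at least $1-Ln^{-2}$, every admissible $m\in\mathcal M_n$ satisfies*
$$\Delta(m)\le\frac L{\ln n}\big(R_m+n^{\kappa-1}\big).$$

The proof is in App. A.7, after three elementary lemmas.

### A.6. Additional results needed

**Lemma 5 (moments of a sum).** *Let $q\ge2$ be even and $M\ge1$. Let $(\xi_i)$ be finitely many independent centered variables with $\sum_i\mathbb E|\xi_i|^j\le M$ for $j=2,\dots,q$. Then $\mathbb E\big[(\sum_i\xi_i)^q\big]\le q^qM^{q/2}$.*

*Proof.* Expand the power, and group the terms $\mathbb E[\xi_{i_1}\cdots\xi_{i_q}]$ by the partition of $\{1,\dots,q\}$ that records which indices coincide. There are at most $q^q$ partitions. One that contains a singleton contributes $0$. Any other has at most $q/2$ blocks $J$, and contributes at most $\prod_J\sum_i\mathbb E|\xi_i|^{\operatorname{Card}J}\le M^{q/2}$. ∎

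Let $\mathbb P^*$ and $\mathbb E^*$ refer to a sample of $\nu$ independent copies of $(X,Y)$, where $\nu$ is an independent Poisson variable with mean $n$. We define $N_\lambda,W_\lambda,T_{k,\lambda}$ from this sample by the same formulas, leaving $\mu_\lambda$ unchanged.

**Lemma 6 (Poissonization).** *Fix $m$. Under $\mathbb P^*$, the pairs $(N_\lambda,W_\lambda)_{\lambda\in\Lambda_m}$ are independent, and $N_\lambda$ is Poisson with mean $\mu_\lambda$. Every event $E$ defined by these pairs satisfies*
$$\mathbb P(E)\le e\sqrt n\;\mathbb P^*(E).$$

*Proof.* For nonnegative integers $k_\lambda$ with sum $k$,
$$\mathbb P^*(N_\lambda=k_\lambda\text{ for all }\lambda)=e^{-n}\frac{n^k}{k!}\cdot k!\prod_\lambda\frac{(\mu_\lambda/n)^{k_\lambda}}{k_\lambda!}=\prod_\lambda e^{-\mu_\lambda}\frac{\mu_\lambda^{k_\lambda}}{k_\lambda!}.$$
Given $\nu$ and the cell of each observation, the responses are independent, and those in $I_\lambda$ have the law of $Y$ given $X\in I_\lambda$. This proves the first claim. For the second, $\mathbb P(E)=\mathbb P^*(E\mid\nu=n)$, and $\mathbb P^*(\nu=n)\ge1/(e\sqrt n)$ because $n!\le e\sqrt n\,(n/e)^n$. ∎

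**Lemma 7 (one cell).** *Assume* (Ab), *and let $k\in\{1,2\}$ and $q\ge1$ be integers. Then*
$$\mathbb E\big[T_{k,\lambda}^q\big]\le L\qquad\text{and}\qquad\big|\mathbb E[T_{k,\lambda}]-v_\lambda\big|\le A^2\min\{1,3/\mu_\lambda\},$$
*where $L$ depends only on $A$ and $q$. The same bounds hold for $\mathbb E^*$.*

*Proof.* We drop $\lambda$, write $\mathbb E$ for either expectation, and put $N_+=\max\{N,1\}$. Given $N$, the variable $W$ is a sum of $N$ independent centered terms with variance $v$, each bounded by $2A$. Lemma 5 gives $\mathbb E[W^{2q}\mid N]\le LN^q$. Therefore
$$\mathbb E[T_1\mid N]=v\,\frac\mu{N_+},\qquad \mathbb E[T_1^q\mid N]\le L\Big(\frac\mu{N_+}\Big)^q,$$
$$\mathbb E[T_2\mid N]=v\,\mathbf 1_{N\ge1},\qquad \mathbb E[T_2^q\mid N]\le L.$$

The count $N$ is binomial or Poisson with mean $\mu$. In both cases, $\mathbb E[(1-u)^N]\le e^{-\mu u}$ for $u\in[0,1]$. Taking $u=1$ shows that $N=0$ has probability at most $e^{-\mu}\le\min\{1,1/\mu\}$, which settles $k=2$.

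For $k=1$, the beta integral gives, for every $j\ge1$,
$$\mathbb E\Big[\frac1{(N+1)\cdots(N+j)}\Big]=\int_0^1\mathbb E[(1-u)^N]\,\frac{u^{j-1}}{(j-1)!}\,du\le\mu^{-j}.\tag{7}$$
Since $N+i\le(i+1)N_+$, it follows that $\mathbb E[(\mu/N_+)^j]\le(j+1)!$. With $j=q$, this is the moment bound. With $j=1$, it shows that $|\mathbb E[\mu/N_+]-1|\le1$. Finally,
$$\frac1{N+1}\le\frac1{N_+}\le\frac1{N+1}+\frac3{(N+1)(N+2)}.$$
Jensen's inequality on the left and (7) on the right give $1-1/\mu\le\mathbb E[\mu/N_+]\le1+3/\mu$. ∎

### A.7. Proof of Prop. 4

Fix $m$ and put $r=nR_m+n^\kappa$. Then $r\ge n^\kappa\ge1$, $nb_m\le r$, and $D_m\le Lr$ by (3). Call an event *negligible* if its $\mathbb P$-probability is at most $Ln^{-\alpha-2}$. By (P1), it suffices to show that, outside a negligible event, either $m$ is inadmissible or $n\Delta(m)\le Lr/\ln n$.

Fix an even $q\ge(2\alpha+6)/\kappa$. By Lemma 5 and Markov's inequality, independent centered variables with $\sum_i\mathbb E|\xi_i|^j\le Lr$ for $j=2,\dots,q$ satisfy
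$$\Pr\Big(\Big|\sum_i\xi_i\Big|>\frac r{\ln n}\Big)\le L(\ln n)^qr^{-q/2}\le Ln^{-\alpha-5/2}.\tag{8}$$

*The expectations.* Let $H=\sum_\lambda e^{-\mu_\lambda}$. By Lemma 6,
$$\mathbb P(m\text{ is admissible})\le e\sqrt n\prod_\lambda(1-e^{-\mu_\lambda})\le e\sqrt n\,e^{-H}.$$
If $H>(\alpha+3)\ln n$, admissibility is negligible and we are done. So assume that $H\le(\alpha+3)\ln n$.

For any $t>0$, we have $\min\{1,3/\mu\}\le3/t+e^{t-\mu}$, as one sees by separating $\mu\ge t$ from $\mu<t$. With $t=(\kappa/2)\ln n$, this gives
$$\sum_\lambda\min\{1,3/\mu_\lambda\}\le\frac{6D_m}{\kappa\ln n}+n^{\kappa/2}H\le\frac{Lr}{\ln n}.$$
Summing Lemma 7 over the cells, we obtain for $k=1,2$
$$\Big|\sum_\lambda\mathbb E[T_{k,\lambda}]-nV_m\Big|+\Big|\sum_\lambda\mathbb E^*[T_{k,\lambda}]-nV_m\Big|\le\frac{Lr}{\ln n}.\tag{9}$$
By (2), this is the required bound on $\mathbb E[p_k(m)]-V_m$.

*The terms $p_1$ and $p_2$.* Under $\mathbb P^*$, the $D_m\le Lr$ variables $T_{k,\lambda}-\mathbb E^*[T_{k,\lambda}]$ are independent and centered. By Lemma 7, their absolute moments up to order $q$ are at most $L$. So (8) applies under $\mathbb P^*$, and Lemma 6 shows that the event
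$$\Big|\sum_\lambda\big(T_{k,\lambda}-\mathbb E^*[T_{k,\lambda}]\big)\Big|>\frac r{\ln n}$$
is negligible. Outside it, (2) and (9) give $n|p_k(m)-V_m|\le Lr/\ln n$.

*The term $\overline\delta$.* The function $f=\gamma(s_m)-\gamma(s)=(s_m-s)(s_m+s-2y)$ satisfies $|f|\le4A|s_m-s|\le8A^2$. Hence $P|f-Pf|^j\le Lb_m$ for $j=2,\dots,q$. Since $nb_m\le r$, (8) applies under $\mathbb P$ to $n\overline\delta(m)=\sum_{i=1}^n\big(f(X_i,Y_i)-Pf\big)$. Thus $n|\overline\delta(m)|\le r/\ln n$ outside a negligible event. ∎
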